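# How Large the Gradients Must Get Before They Get Small: An Eighth-Power Law for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu's method SGD3 finds a point with gradient norm $\varepsilon$ for a smooth convex function using $\widetilde O(\varepsilon^{-2})$ stochastic gradients. This guarantee covers only the returned point. We determine how far it can be extended to the points that a method queries.

Suppose the initial gradient norm is already at most $3\varepsilon$ and the budget is $T$. For $s$ up to order $T^{-1/3}$, the number of queries that must be made at points of gradient norm at least $s$ is $\widetilde\Theta(\min\{\varepsilon^{-2},T^{-2}s^{-8}\})$.

Without a fixed budget, a single method keeps the rate of SGD3 for its output and attains the optimal tail $\widetilde O(t^{-3}s^{-8})$ at its $t$-th query. The gradient there has $L^p$ norm $\widetilde O(t^{-3/8})$ for $8/3\le p\le8$ and $\widetilde O(t^{-(p+1)/(3p)})$ for $p\ge8$. No method has a better exponent for any such $p$.

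---

# 1 Introduction

In stochastic convex optimization, the best known rate for finding a point with $\|\nabla f(x)\|\le\varepsilon$ was once $T\propto\varepsilon^{-8/3}$ [6]. Allen-Zhu [1] lowered it to $\widetilde O(\varepsilon^{-2})$ with SGD3, which solves a sequence of increasingly regularized problems and guarantees a small gradient at the end.

In this paper we ask whether the gradients can also be small *along the way*. If they cannot, how large must they get, and how often?

**Motivation.** There are two reasons to care about the queried points.

- One of the motivations in [1], due to Nesterov [13], is that the gradient of a dual function measures primal infeasibility. If a stochastic gradient is obtained by deploying the dual variables, say by posting prices, then every query incurs this infeasibility.
- In SGD the current iterate is both the answer and the next query. Lower bounds on queries therefore limit the last iterate of every such method, whatever its step sizes, momentum or regularization.

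## 1.1 Review: Prior Work

For the returned point, Foster et al. [5] showed that the complexity is $\widetilde\Theta(\sqrt{LR/\varepsilon}+\mathcal V/\varepsilon^2)$. Here $L$ is the smoothness, $R$ the initial distance to a minimizer and $\mathcal V$ the variance. So the exponent of SGD3 is optimal for its own goal. Their bounds do not address the gradients at the queries. We discuss work on horizon-free methods in Appendix A.

## 1.2 Our Results: Counting the Large Gradients

Assume $\|\nabla f(0)\|\le3\varepsilon$, so that large gradients cannot be blamed on the starting point. Let $N_s$ be the number of queries with $\|\nabla f(x_t)\|\ge s$.

**Theorem 1** (informal). *Every method that reaches gradient norm $\varepsilon$ within $T$ queries has $\mathbb E[N_s]=\Omega(T^{-2}s^{-8})$ on some instance, whenever $(\varepsilon/T)^{1/4}\le s\le T^{-1/3}/300$.*

The exponent has a simple explanation. The method must travel a unit distance past $m$ hidden walls, each met at an angle of about $1/\sqrt m$. Noticing a gradient of size $s$ takes $s^{-2}$ queries. During that time the method moves $s^{-2}/(T\sqrt m)$ into the wall. This depth equals $s$ when $m=T^{-2}s^{-6}$, and the walls then cost $ms^{-2}=T^{-2}s^{-8}$ queries.

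**Theorem 2** (informal). *There is a method that reaches gradient norm $\varepsilon$ within $T$ queries and has $\mathbb E[N_s]=\widetilde O(T^{-2}s^{-8})$ for all these $s$ at once, up to logarithmic factors in the range. With high probability it never queries a gradient above $\widetilde O(T^{-1/3})$.*

The method uses momentum and scans each step for walls before taking it. Its main new ingredient is to average the momentum with its own past at all dyadic lags. This bounds the quadratic variation of the direction of travel, and convexity then bounds the number of sharp collisions.

## 1.3 Our Applications: Horizon-Free Methods

**Theorem 3** (informal). *One horizon-free method has output gradient $\widetilde O(t^{-1/2})$ and satisfies $\Pr[\|\nabla f(x_t)\|\ge s]=\widetilde O(t^{-3}s^{-8})$ at every query $x_t$. It attains all the moment rates in Table 1.*

**Theorem 4** (informal). *No horizon-free method improves the exponents of these moment rates, even if it gives up the output rate of SGD3.*

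In particular, the rate $\varepsilon^{-8/3}$ that SGD3 broke for the output is the exact barrier for the queries, for every moment from $8/3$ to $8$.

| quantity | optimal order, up to logarithms | source |
|---|---|---|
| gradient at the returned point | $t^{-1/2}$ | [1, 5] |
| $\mathbb E[N_s]$, for $s\le T^{-1/3}/300$ | $\min\{\varepsilon^{-2},T^{-2}s^{-8}\}$ | Theorems 1, 2 |
| tail at query $t$ for $t^{-3/8}\ll s\ll t^{-1/3}$, given the output rate of SGD3 | $t^{-3}s^{-8}$ | Theorems 1, 3 |
| $L^p$ norm at query $t$, for $8/3\le p\le8$ | $t^{-3/8}$ | Theorems 3, 4 |
| $L^p$ norm at query $t$, for $8\le p<\infty$ | $t^{-(p+1)/(3p)}$ | Theorems 3, 4 |

Table 1: Worst-case dimension-free bounds under bounded variance. We do not optimize logarithmic factors.

## 1.4 Roadmap

Sections 2 and 3 fix the notation and the model. Section 4 proves the lower bound. Section 5 gives two auxiliary lemmas, and Section 6 proves the upper bound. Section 7 treats horizon-free methods, with the proof of Theorem 4 in Appendix B.

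# 2 Preliminaries

Norms are Euclidean. A quantity is *negligible* if it decays faster than every power of the relevant large parameter ($1/\varepsilon$, $\kappa$ or $t$). A convex 1-smooth function $F$ satisfies

$$F(a)\ge F(b)+\langle\nabla F(b),a-b\rangle+\tfrac12\|\nabla F(a)-\nabla F(b)\|^2. \tag{2.1}$$

This implies *cocoercivity*: $\langle\nabla F(a)-\nabla F(b),a-b\rangle\ge\|\nabla F(a)-\nabla F(b)\|^2$.

**Fact 2.1** (geometric median of means [11]). *From $O(\Lambda\lceil V/\delta^2\rceil)$ independent copies of a random vector with variance at most $V$, one can estimate its mean to within $\delta$ with probability at least $1-e^{-\Lambda}$.*

We write $\mathsf{Est}(x,\delta)$ for this estimate of the gradient at $x$.

**Fact 2.2.** *Take a uniformly random orthonormal family of at most $m+1$ vectors in $\mathbb R^d$ and reveal them in order. Suppose $x$, and each decision to reveal, depends only on the vectors already revealed and on independent randomness. Then each hidden vector $v$ satisfies $\mathbb E[\langle v,x\rangle^2\mid x]\le\|x\|^2/(d-m)$.*

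Indeed, $v$ is conditionally uniform on the unit sphere orthogonal to the revealed vectors.

# 3 Problem Formalization

An *instance* consists of

1. a convex $L$-smooth $f\colon\mathbb R^d\to\mathbb R$ with a minimizer of norm at most $R$, and
2. an oracle that answers each query $x$ with a fresh random vector of mean $\nabla f(x)$ and variance at most $\mathcal V$.

By rescaling $x$ and $f$, fixed positive values of $L,R,\mathcal V$ affect only constants. We set $L=R=\mathcal V=1$. An instance is *warm* if $\|\nabla f(0)\|\le3\varepsilon$.

A *method* chooses queries $x_1,x_2,\dots$ by any adaptive randomized rule. Its guarantees must hold in every dimension. It is *horizon-free* if it runs forever without being given a budget, and maintains an output $\overline x_t$ that need not equal $x_t$.

# 4 Lower Bound: A Corridor of Hidden Walls

**Theorem 1.** *Let $T\ge\varepsilon^{-2}$ and $(\varepsilon/T)^{1/4}\le s\le T^{-1/3}/300$. Suppose a method makes at most $T$ queries and, on every warm instance, returns $\overline x$ with $\|\nabla f(\overline x)\|\le\varepsilon$ with probability at least $1/2$. Then on some warm instance of dimension $\mathrm{poly}(T)$,*

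$$\mathbb E\,\#\{t>\varepsilon^{-2}/1000:\ \|\nabla f(x_t)\|\ge s\}=\Omega(T^{-2}s^{-8}).$$

The oracle below returns the gradient of a freshly sampled smooth convex function. The theorem therefore holds in the online model of [1].

## 4.1 The Instance

Set

$$G=16s,\qquad m=\lfloor(4000\,TG^3)^{-2}\rfloor,\qquad\Delta=\frac1{32m^{3/2}},\qquad\mu=20\varepsilon .$$

The hypotheses give $\varepsilon\le300^{-12}$, $m\ge1$, $G^4\ge\varepsilon/T\ge T^{-3/2}$ and $G\le T^{-1/3}$. Therefore

$$\mu\sqrt m\le G,\qquad\Delta\ge2G,\qquad G^2\le\varepsilon . \tag{4.1}$$

Draw random orthonormal $v_0,\dots,v_m$. Independently draw offsets $b_i$, uniform in $[(2i-1)\Delta,2i\Delta]$. Define the *pieces*

$$u_{-1}(x)=0,\qquad u_0(x)=2\sqrt{1+\|x\|^2}-3,\qquad u_i(x)=\langle v_i+v_0/\sqrt m,\,x\rangle-b_i\quad(1\le i\le m).$$

Let $\Phi(u)=\max\{\langle w,u\rangle-\frac12\|w\|^2: w\ge0,\ \sum_iw_i=G\}$. Its gradient is the maximizer $w_i=(u_i-\vartheta)_+$, where the threshold $\vartheta$ makes the sum equal to $G$. Note that $\vartheta\ge\max_iu_i-G$. Put

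$$\phi(x)=-\mu\langle v_0,x\rangle+\Phi(u(x))+\tfrac\mu2\|x\|^2,\qquad f=\phi/8 .$$

The function $\Phi(u(x))$ is convex and $2G$-Lipschitz. It is $(6+2G)$-smooth, because the Jacobian of $u$ has squared norm at most 6 and $u_0$ is 2-smooth. So $f$ is 1-smooth.

At $x=0$ all the weight is on $u_{-1}$, so $\nabla\phi(0)=-\mu v_0$. Hence the instance is warm, and by strong convexity its minimizer has norm at most 1. For $\|x\|>7$ all the weight is on $u_0$.

To sample a function, multiply the first term of $\phi$ by $\xi'/(25\varepsilon^2)$ and the second by $\xi/G^2$. Here $\xi'$ and $\xi$ are independent Bernoulli variables with means $25\varepsilon^2$ and $G^2$. The resulting stochastic gradient of $f$ has variance at most $\frac14+\frac1{16}$.

**Claim 4.1.** *If $|\langle v_m,x\rangle|\le G/2$ or $\|x\|>7$, then $\|\nabla f(x)\|>\varepsilon$.*

*Proof.* The second case follows from strong convexity. For the first, we use

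$$G\max_iu_i-G^2/2\le\Phi(u)\le G\max_iu_i .$$

At the point $\frac12(v_0-m^{-1/2}\sum_{i\ge1}v_i)$ no piece is positive, so $\min\phi\le-\mu/4$. At $x$, (4.1) gives $\Phi\ge\mu\sqrt m\,u_m-G^2/2$. Thus

$$\phi(x)\ge-\mu\sqrt m\,(G/2+2m\Delta)-G^2/2\ge-\mu/8 .$$

Strong convexity yields $\|\nabla\phi(x)\|\ge\mu/2>8\varepsilon$. □

## 4.2 Proof of Theorem 1

**A simulated run.** We simulate the oracle using only the pieces $-1,\dots,k$, starting from $k=0$. Let $\vartheta_k(x)$ be the threshold for these pieces. We reveal $v_0$ after the first query with $\xi'=1$.

A later query $x$ is a *discovery* if $k<m$, $\xi=1$, $\|x\|\le7$ and

$$\delta_k(x):=\langle v_0,x\rangle/\sqrt m-b_{k+1}-\vartheta_k(x)\ge-G/2 .$$

At a discovery we reveal $v_{k+1}$ and increase $k$ before answering.

Call the run *clean* if every query or output $x$ of norm at most 7 has $|\langle v_i,x\rangle|\le G/2$ for all $v_i$ hidden at that time. By Fact 2.2 and a union bound, a dimension $d=\mathrm{poly}(T)$ makes the run clean with probability at least $0.975$.

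A clean run coincides with the real run. We need only check queries with $\xi=1$ and $\|x\|\le7$, where the omitted pieces have zero weight for the following reasons.

- While $v_0$ is hidden, $u_i\le G-\Delta\le-G\le\vartheta_0$ for all $i\ge1$.
- At a later query that is not a discovery, $u_i<\vartheta_k$ for all $i>k$.
- At a discovery, $u_i\le u_{k+1}+G-\Delta\le\vartheta_{k+1}$ for all $i>k+1$.

**Most discoveries have a large gradient.** Call a discovery *hard* if $\delta_k(x)\ge5G/2$, and *soft* otherwise. At a clean hard discovery, $u_{k+1}$ exceeds every other piece by at least $G$, so it has all the weight. Then $\langle\nabla\phi(x),v_{k+1}\rangle\ge G/2$, and so $\|\nabla f(x)\|\ge s$.

Call a discovery *quick* if it comes at most $4T/m$ queries after the previous one (or after the start). At most $m/4$ discoveries are not quick.

Fix $k$, and consider the run in which all discoveries after the $k$-th are suppressed. This run does not depend on $b_{k+1}$. It makes the same queries as the simulated run, up to and including discovery $k+1$. Each of its queries has $\xi=1$ with probability $G^2$, and has $\delta_k\in[-G/2,5G/2)$ with probability at most $3G/\Delta$ over $b_{k+1}$. So discovery $k+1$ is quick and soft with probability at most

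$$\frac{4T}m\cdot G^2\cdot\frac{3G}\Delta=384\,TG^3\sqrt m\le\frac18 .$$

**Counting.** With probability at least $0.45$, the run is clean, the method succeeds, and $v_0$ stays hidden for the first $\varepsilon^{-2}/1000$ queries. On this event all $m$ discoveries occur, by Claim 4.1, and all occur after that time. The expected number of hard discoveries on this event is at least $0.45\cdot\frac34m-\frac18m\ge m/5$.

In the real run, $\xi$ is independent of the instance and of the query it answers. So the expectation in the theorem, averaged over instances, is at least $m/(5G^2)=\Omega(T^{-2}s^{-8})$. Some fixed instance attains this average. □

# 5 Auxiliary Lemmas on Drift and Scanning

In Sections 5 and 6 we use rescaled units. The function $F$ is convex and 1-smooth, the variance is at most $\kappa^2$, and $\kappa$ is sufficiently large.

Let $\Lambda=\lceil\ln^2\kappa\rceil$. Choose a large integer constant $C_0$, then a much larger one $C$. For an integer $K\in[\Lambda^C,\sqrt\kappa]$, set

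$$U=\Lambda^{C_0},\quad H=\frac{\Lambda^C\kappa}K,\quad\gamma=\Lambda^C\max\Big\{1,\Big(\frac\kappa{K^3}\Big)^{1/4}\Big\},\quad\theta=\frac1{K\gamma^2},\quad B=\frac1{\theta^2H}.$$

Then $B\ge1$, $\sqrt\kappa\le H\le\kappa$ and $\gamma\ge16U$. We write $a\lesssim b$ if $a\le\Lambda^{O(1)}b$ with an exponent independent of $C_0$ and $C$.

## 5.1 Inexact Gradient Steps

**Lemma 5.1.** *If $\|y_{i+1}-y_i+\nabla F(y_i)\|\le\delta$ for $0\le i<n$, then $\|\nabla F(y_n)\|\le\|\nabla F(y_0)\|+3\delta\log_2(2n)$.*

*Proof.* First consider exact steps $x_{i+1}=x_i-g_i$ with $g_i=\nabla F(x_i)$. The step map is nonexpansive, so $\|g_i\|$ does not increase. By (2.1), $F(x_{i+1})\le F(x_i)-\frac12\|g_i\|^2-\frac12\|g_{i+1}\|^2$. With convexity, this gives for every $w$ and $i<n$

$$F(x_n)-F(w)+(n-i-\tfrac12)\|g_n\|^2\le\tfrac12\|x_i-w\|^2-\tfrac12\|x_{i+1}-w\|^2 .$$

Sum over $i$, and use $n(F(x_n)-F(w))+\frac12\|x_n-w\|^2\ge-\frac{n^2}2\|\nabla F(w)\|^2$. We obtain

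$$\|g_n\|\le\|\nabla F(w)\|+\|x_0-w\|/n . \tag{5.1}$$

Now cut the inexact steps into blocks, each taking half of the remaining steps, rounded up. There are at most $\log_2(2n)$ blocks. Each is at most three times as long as the next, and the last has length 1.

Let $w_j$ be the result of running block $j$ with exact steps from its actual starting point. It lies within $\delta$ times the block length of the actual endpoint. So (5.1) gives $\|\nabla F(w_{j+1})\|\le\|\nabla F(w_j)\|+3\delta$. Finally, $\|\nabla F(w_1)\|\le\|\nabla F(y_0)\|$, and the last $w_j$ is within $\delta$ of $y_n$. □

## 5.2 Scanning a Segment

The *levels* are $8\gamma,16\gamma,32\gamma,\dots,\Gamma_{\max}$, where $\Gamma_{\max}\in(\kappa/2,\kappa]$. A point $x$ *fails level $\Gamma$* if $\|\mathsf{Est}(x,\Gamma/4)\|>\Gamma$.

> **Algorithm 1** $\mathsf{Scan}(y,z,\beta)$
>
> **Input:** $\|\nabla F(y)\|\le2\gamma$, $\|z-y\|\le UH$, $\beta\le\theta$.
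>
> 1. Let $N=16\Lambda(\Gamma_{\max}/\gamma)^2$. Visit the points $y+\frac jN\beta(z-y)$ for $j=1,\dots,N$ in order.
> 2. At each point, test the levels from $\Gamma_{\max}$ down to an independent random level, chosen so that level $\Gamma$ is included with probability $(\Gamma/\Gamma_{\max})^2$. At the last point include all levels.
> 3. At the first failure, stop and report an *alarm* at that level.

An *error* is either of the following events:

- a call to $\mathsf{Est}$ exceeds its stated accuracy;
- for some level $\Gamma\ge32\gamma$, a scan passes $N(\gamma/\Gamma)^2$ consecutive points of gradient norm above $\Gamma/2$.

An accurate test at level $\Gamma/4$ rejects any point of gradient norm above $\Gamma/2$. A given stretch of that length avoids this test with probability at most $e^{-\Lambda}$. Our method makes $\kappa^{O(1)}$ queries, so **the probability of any error is negligible**.

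**Lemma 5.2.** *A scan makes $\lesssim\kappa^2/\gamma^2$ queries in expectation. Moreover:*

*(a) In an error-free scan, all visited points have gradient norm $O(\gamma+(UH/K)^{1/3})$. Without an alarm, the last point has gradient norm at most $10\gamma$. If $\beta\le1/H$, there is no alarm.*

*(b) Suppose an error-free scan reports an alarm at level $\Gamma$ at the point $b$. Put $\omega=\Gamma^3/(256\gamma^3)$. Then $\|\nabla F(b)\|\le\frac52\Gamma$ and $2\le\omega\le4\beta UH/\gamma$. Some point $a$ on the segment satisfies*

$$\|\nabla F(a)\|\le\Gamma/2,\qquad\langle\nabla F(b)-\nabla F(a),z-y\rangle\ge\frac{\Gamma\gamma\omega}{16\beta}. \tag{5.2}$$

*(c) At a visited point of gradient norm at least $\sigma\ge16\gamma$, the expected number of queries is $\lesssim\kappa^2\sigma^{-8}\,\mathbb E[\Gamma^6]$. Here $\Gamma$ is the alarm level at that point, taken to be zero if there is no alarm or an estimate there is inaccurate.*

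*Proof.* A test at level $\Gamma$ costs $O(\Lambda\kappa^2/\Gamma^2)$ queries. So each point other than the last costs $\lesssim1$ in expectation, and the first claim follows.

The segment has length at most $\theta UH\le U\sqrt\kappa$, so an accurate test at the top level always passes. An alarm at level $\Gamma$ thus follows a pass at level $2\Gamma$. This gives $\frac34\Gamma<\|\nabla F(b)\|\le\frac52\Gamma$.

Now let $b$ be any visited point with $\|\nabla F(b)\|>\frac34\Gamma$. Some earlier point $a$ has $\|\nabla F(a)\|\le\Gamma/2$ and lies within a fraction $256(\gamma/\Gamma)^2=\Gamma/(\gamma\omega)$ of the segment from $b$. Indeed, $a=y$ works if $y$ is that close, which includes the case $\Gamma\le16\gamma$. Otherwise $a$ exists because no error occurred.

The gradients at $a$ and $b$ differ by at least $\Gamma/4$. Cocoercivity gives (5.2), and smoothness gives $\omega\le4\beta UH/\gamma$. This proves (b).

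The last inequality implies $\Gamma^3\le1024\,UH/K$, which proves the first claim in (a). The second holds because the last point passes level $8\gamma$. For the third, all gradient norms on the segment are at most $2\gamma+U\le3\gamma$.

For (c), an accurate alarm at the point has $\Gamma\ge\frac25\sigma$. There is a level in $(\sigma/4,\sigma/2]$, so at a point other than the last such an alarm has probability $\Omega(\sigma^2/\kappa^2)$. At the last point it has probability at least $1/2$, and the expected cost is $\lesssim\kappa^2/\sigma^2$. □

# 6 Upper Bound: Guarded Momentum and Recursive Regularization

**Theorem 2.** *For small $\varepsilon$ there is $T_{\min}=\widetilde O(\varepsilon^{-2})$ with the following property. For $T_{\min}\le T\le\varepsilon^{-3}$, some method makes at most $T$ queries and, on every warm instance:*

*(a) except with negligible probability, it returns $\overline x$ with $\|\nabla f(\overline x)\|\le\varepsilon$ and all its queries have gradient norm $\widetilde O(T^{-1/3})$;*

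*(b) up to a negligible additive term, $\mathbb E[N_s]=\widetilde O(T^{-2}s^{-8})$ for all $s\ge s_0$, where $s_0=\widetilde O(\varepsilon+T^{-3/8})$.*

**Corollary 6.1.** *For $T_{\min}\le T\le300^{-12}\varepsilon^{-3}$ and $0<s\le T^{-1/3}/300$, the minimax value of $\mathbb E[N_s]$ is $\widetilde\Theta(\min\{\varepsilon^{-2},T^{-2}s^{-8}\})$.*

*Proof.* The two terms agree at $s=(\varepsilon/T)^{1/4}$. So Theorem 1 and monotonicity in $s$ give the lower bound. For the upper bound, use Theorem 2 with budget $T$ or $T_{\min}$, noting that $T^{-2}s^{-8}=\widetilde\Omega(\varepsilon^{-2})$ when $s<s_0$. □

## 6.1 One Epoch

Fix $h\le H$ and a center $c$. An epoch approximates

$$x^+=\arg\min_x\Big\{F(x)+\frac1{2h}\|x-c\|^2\Big\}.$$

It maintains a position $y$ and a target $z$. The *speeds* are $\theta,\theta/2,\dots$, ending with the first one that is at most $1/H$. The *odometer* is the sum of the speeds of the momentum steps taken so far. We write $z_t$ for the target after $t$ momentum steps, and $2^{\nu(t)}$ for the largest power of 2 dividing $t$.

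> **Algorithm 2** $\mathsf{Epoch}(c,z_0)$
>
> Set $y=c$. Ban each speed $\beta$ except the slowest until the odometer reaches $\beta/\theta$. Repeat the following *round* until the odometer reaches $2+4\Lambda$.
>
> 1. Let $\widetilde g=\mathsf{Est}(y,\gamma/\Lambda)$. If $\|\widetilde g\|\ge\gamma$, take the *gradient step* $y\leftarrow y-\widetilde g$ and end the round.
> 2. Abort if $\|z-y\|>UH$ or all speeds are banned. Otherwise run $\mathsf{Scan}(y,z,\beta)$ with the fastest unbanned speed $\beta$.
> 3. On an alarm, ban $\beta$ until the odometer has advanced by $4B\omega\beta$, with $\omega$ as in Lemma 5.2(b), and end the round.
> 4. Otherwise take the $t$-th *momentum step*. Set $y\leftarrow y+\beta(z_{t-1}-y)$, let $\widehat g$ be the mean of $\lceil\kappa^2/\gamma^2\rceil$ fresh stochastic gradients at $y$, and set
> $$z_t=\frac1{\nu(t)+1}\Big(\sum_{j=0}^{\nu(t)}z_{t-2^j}-\beta\,(h\widehat g+z_{t-1}-c)\Big).$$
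>
> Draw $\zeta$ uniformly from $[2,2+4\Lambda]$. Return the pair $(y,z)$ held just before the momentum step that carried the odometer past $\zeta$.

We analyze every run only up to its first error or abort. Section 6.2 adds abort rules that limit a run to $\kappa^{O(1)}$ queries. In particular, $t<2^{\Lambda-1}$.

Suppose $\|\nabla F(c)\|\le2\gamma$. By Lemmas 5.1 and 5.2(a), all queries outside scans then have gradient norm at most $11\gamma$. The returned $y$ has gradient norm at most $2\gamma$, and the slowest speed is never banned.

Let $g^+=\nabla F(x^+)=(c-x^+)/h$, and define

$$D(y)=F(y)-F(x^+)-\langle g^+,y-x^+\rangle\ge0,\qquad e(y,z)=D(y)+\frac1{2h}\|z-x^+\|^2 .$$

Let $e^{\rm in}=e(c,z_0)$. Let $e^{\rm out}$ be the value of $e$ at the returned pair, or zero if the epoch is cut short. Summing over the steps taken, put

$$W=2e^{\rm in}+\sum_{\text{gradient steps}}\|\widetilde g\|^2+\frac1h\sum_t\sum_{j\le\nu(t)}\|z_t-z_{t-2^j}\|^2 .$$

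**Lemma 6.2.** *If $\|g^+\|\le\gamma/8$, then $\mathbb E[e^{\rm out}]\le\frac14e^{\rm in}+O(h/K)$ and $\mathbb E[W]\le O(\Lambda)(e^{\rm in}+h/K)$.*

*Proof.* Consider the potential $D(y)+Q_t$, where

$$Q_t=\frac1{2h}\sum_{j=0}^{\Lambda-1}\big\|z_{2^j\lfloor t/2^j\rfloor}-x^+\big\|^2 .$$

It is nonnegative and starts at no more than $\Lambda e^{\rm in}$. In a gradient step we have $\|\widetilde g-\nabla D(y)\|\le\|\widetilde g\|/4$. By smoothness, $D$ then falls by at least $\|\widetilde g\|^2/4$.

Consider a momentum step from $(y,z)$ to the position $y'$. Convexity at $y'$, applied to $y$ and $x^+$ with weights $1-\beta$ and $\beta$, gives

$$D(y')\le(1-\beta)D(y)+\beta\langle\nabla D(y'),z-x^+\rangle .$$

Let $r=h\widehat g+z-c$ and $\Sigma_t=\sum_{j\le\nu(t)}\|z_t-z_{t-2^j}\|^2$. Only the terms $j\le\nu(t)$ of $Q$ change, and $\sum_{j\le\nu(t)}(z_t-z_{t-2^j})=-\beta r$. Thus

$$Q_t-Q_{t-1}=-\frac\beta h\langle r,z_t-x^+\rangle-\frac{\Sigma_t}{2h}\le-\frac\beta h\langle r,z-x^+\rangle+\frac{\beta^2}h\|r\|^2-\frac{\Sigma_t}{4h},$$

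where the last step is Young's inequality.

Conditionally on everything before $\widehat g$ is drawn, we have $\mathbb E[r]=h\nabla D(y')+z-x^+$ and $\mathbb E\|r\|^2\le2\|z-x^+\|^2+O(h^2\gamma^2)$. Also $\beta\le1/4$ and $\beta\gamma^2\le1/K$. So the expected change of the potential is at most

$$-\beta\,e(y,z)-\frac{\mathbb E[\Sigma_t]}{4h}+O(\beta h/K).$$

Sum over all steps. The speeds add up to $O(\Lambda)$, and a momentum step is selected for the output with probability at most $\beta/(4\Lambda)$. Both claims follow. □

Next we record that the path is nearly straight. Consider a stretch of the epoch from the state $(y,z)$ to the state $(y',z')$. Let $\rho$ be the product of $1-\beta$ over its momentum steps. Let $o$ be the largest distance of its targets from $z$, and $\ell$ the total length of its gradient steps. Induction on the steps gives

$$y'=y+(1-\rho)(z-y)+\xi,\qquad\|\xi\|\le(1-\rho)o+\ell . \tag{6.1}$$

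Every interval of step indices splits into at most $2\Lambda$ dyadic intervals $[t-2^j,t]$ with $j\le\nu(t)$. By Cauchy–Schwarz, and because gradient steps have length at least $\gamma$, any non-overlapping stretches satisfy

$$\sum o^2\le2\Lambda hW,\qquad\sum\ell\le W/\gamma . \tag{6.2}$$

Put $Z=2\sqrt{\Lambda hW}$. Taking the stretch from the start of the epoch, every state satisfies

$$\|z-x^+\|\le Z,\qquad\|y-x^+\|\le\rho h\|g^+\|+Z+W/\gamma . \tag{6.3}$$

The next lemma is the source of the eighth power.

**Lemma 6.3.** *If $\|g^+\|\le\gamma/8$, then $\sum_{\rm alarms}B\omega^2\lesssim W/\gamma^2$, and the epoch has $\lesssim1/\theta+W/\gamma^2$ rounds.*

*Proof.* Fix a speed $\beta$ and a level $\Gamma$ with $n\ge1$ alarms. By Lemma 5.2(b), their ban length $\tau=4B\omega\beta$ satisfies $8\beta\le\tau\le\beta/\theta\le1$.

Number these alarms $k=1,\dots,n$, and let $k=0$ denote the start of the epoch. Let $d_k$ be the vector $z-y$ at time $k$, and let $a_k,b_k$ be the points from Lemma 5.2(b). Put $q_k=\nabla D(b_k)$ for $k\ge1$, and $b_0=c$, $q_0=0$. All the vectors $q_k$ and $\nabla D(a_k)$ have norm at most $3\Gamma$.

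We track the slope $\psi_k=\langle q_k,d_k\rangle$. At time $k$ we have $z-b_k=(1-\alpha)d_k$ for some $\alpha\in[0,\beta]$, and $\langle q_k,x^+-b_k\rangle\le0$. So (6.3) gives

$$\psi_k\le6\Gamma Z. \tag{6.4}$$

Let $\rho_k,o_k,\ell_k$ describe the stretch from $k$ to $k+1$. The bans force the odometer to advance by at least $\tau$ on it, so $1-\rho_k\ge\tau/2\ge4\beta$. Apply (6.1) to this stretch, and also to the stretch extended by a final move to $a_{k+1}$. We get

$$d_{k+1}=\rho_kd_k+O(o_k+\ell_k),\qquad a_{k+1}-b_k=\lambda_k\big(d_k+O(o_k+\ell_k/\tau)\big)$$

for some $\lambda_k\ge\tau/4$. Here $O(\cdot)$ denotes a vector of that norm.

By convexity, $\langle\nabla D(a_{k+1})-q_k,\,a_{k+1}-b_k\rangle$ is nonnegative for $k\ge1$. For $k=0$ it is at least $-D(c)\ge-W$. Divide by $\lambda_k$, pass from $d_k$ to $d_{k+1}$, and add (5.2):

$$\psi_{k+1}\ge\rho_k\psi_k+\frac{\Gamma\gamma\omega}{16\beta}-O(\Gamma)\Big(o_k+\frac{\ell_k}\tau\Big)-\mathbb I[k=0]\,\frac{4W}\tau .$$

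By (6.4), $\rho_k\psi_k\ge\psi_k-6\Gamma Z(1-\rho_k)$. The sum $\sum_k(1-\rho_k)$ is at most the final odometer reading, which is $O(\Lambda)$. Telescoping, and using (6.2) and (6.4),

$$n\,\frac{\Gamma\gamma\omega}\beta\lesssim\Gamma\sqrt{nhW}+\frac{\Gamma W}{\gamma\tau}.$$

Since $\beta^2h\le1/B$, this says $n\lesssim\sqrt{nX}+X$ for $X=W/(B\gamma^2\omega^2)$. Hence $n\lesssim X$. Summing over the $O(\Lambda)$ pairs $(\beta,\Gamma)$ proves the first claim.

There are at most $W/\gamma^2$ gradient steps, $\lesssim W/\gamma^2$ alarms, and $O(\Lambda/\theta)$ momentum steps at the top speed. A step at speed $\beta/2$ begins only while $\beta$ is banned. An initial ban covers $O(1/\theta)$ such steps, and the ban after an alarm covers $O(B\omega)$. This proves the second claim. □

## 6.2 Chaining Epochs

> **Algorithm 3** $\mathsf{Core}(F,c_1,h)$
>
> 1. Run $K$ epochs, starting with $\mathsf{Epoch}(c_1,c_1)$. If epoch $k$ returns $(y,z)$, the next has center $c_{k+1}=y$ and initial target $y+z-c_k$.
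> 2. Between rounds and between scanned points, abort if the number of queries exceeds $UK^2\kappa^2$, or if $\sum_{\rm alarms}\Gamma^6$ exceeds $UH^2/K^2$.
> 3. Return $c_k$ for a uniformly random $k\in\{1,\dots,K\}$.

We measure progress by

$$M_h(c)=F(c)-\min_x\Big\{F(x)+\frac1{2h}\|x-c\|^2\Big\}=D(c)+\frac h2\|g^+\|^2 .$$

**Lemma 6.4.** *Suppose $\|\nabla F(c_1)\|\le2\gamma$, $M_h(c_1)\le50h$ and $F(c_1)-\min F\le50Kh/\Lambda^C$. With probability at least $1-1/\Lambda$, $\mathsf{Core}$ does not abort and returns $c$ with $M_h(c)\le h/\Lambda^2$.*

*Proof.* Index the quantities of epoch $k$ by $k$, and write $g_k$ for its $g^+$. For the analysis, also stop the run on reaching an epoch with $\|g_k\|>\gamma/8$. That epoch has its values $g_k$ and $e_k^{\rm in}$, and all remaining quantities are set to zero.

Suppose epoch $k$ returns $(y,z)$. Convexity at $x_k^+$, together with $y-x_{k+1}^+=hg_{k+1}$, gives

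$$D_{k+1}(y)\le D_k(y)+h\langle g_k-g_{k+1},g_{k+1}\rangle=D_k(y)+\tfrac h2\big(\|g_k\|^2-\|g_{k+1}\|^2-\|g_k-g_{k+1}\|^2\big).$$

The next initial target differs from $x_{k+1}^+$ by $z-x_k^++h(g_{k+1}-g_k)$. Using twice the display, we obtain

$$e^{\rm in}_{k+1}+h\|g_{k+1}\|^2\le2e^{\rm out}_k+h\|g_k\|^2 .$$

Also $e_1^{\rm in}+h\|g_1\|^2\le3M_h(c_1)$. So both $\sum_ke_k^{\rm in}$ and $\max_kh\|g_k\|^2$ are at most $150h+2\sum_ke_k^{\rm out}$.

Lemma 6.2 now gives $\mathbb E\sum_k(e_k^{\rm in}+e_k^{\rm out})=O(h)$ and $\mathbb E\sum_kW_k=O(\Lambda h)$. By Markov's inequality, with probability at least $1-1/(4\Lambda)$,

$$\sum_k(e_k^{\rm in}+e_k^{\rm out}+W_k)\lesssim h,\qquad\max_k\|g_k\|\lesssim1 . \tag{6.5}$$

We check that on this event the run is unlikely to stop early, provided $C_0$ and $C$ are large.

- We have $\|g_k\|\le\gamma/8$, and (6.3) gives $\|z-y\|\lesssim h$.
- Lemma 6.3 gives $\sum\Gamma^6\lesssim\gamma^4H/B=H^2/K^2$.
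- Lemma 6.3 bounds the number of rounds by some $N_0\lesssim K/\theta+H/\gamma^2\le2K^2\gamma^2$. The first $N_0$ rounds make $\lesssim K^2\kappa^2$ queries in expectation. So they exceed the query limit with probability at most $1/(4\Lambda)$.

Each returned pair has odometer reading at least 1, so $\rho\le1/2$ in (6.3). Since $F(x_k^+)\le F(c_k)-h\|g_k\|^2$,

$$F(c_{k+1})\le F(x_k^+)+\|g_k\|\,\|c_{k+1}-x_k^+\|+e_k^{\rm out}\le F(c_k)-\tfrac h4\|g_k\|^2+O(\Lambda W_k)+e_k^{\rm out}.$$

Telescoping and (6.5) give

$$\frac1K\sum_kM_h(c_k)\lesssim\frac{h+F(c_1)-\min F}K\lesssim\frac h{\Lambda^C}.$$

Markov's inequality over the random index finishes the proof. □

## 6.3 Proof of Theorem 2

We now place $\mathsf{Core}$ inside the recursive regularization of [1].

**Proposition 6.5.** *Let $F$ be $\frac12$-smooth and $\frac1\kappa$-strongly convex, with $\|\nabla F(y_0)\|\le9$. There is a procedure with $\widetilde O(K^2\kappa^2)$ queries such that:*

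*(a) except with negligible probability, it returns a point of gradient norm at most 1, and all its queries have gradient norm $\widetilde O((\kappa/K^2)^{1/3})$;*

*(b) for $\sigma\ge\Lambda\gamma$, the expected number of queries with $\|\nabla F\|\ge\sigma$ is $\widetilde O(\kappa^4K^{-4}\sigma^{-8})$ plus a negligible term.*

*Proof.* Let $h_j=H/2^j$ for $0\le j<S$, where $h_{S-1}\in[4,8)$. Then $S=O(\sqrt\Lambda)$. A *trial* sets $F_0=F$ and computes

$$y_{j+1}=\mathsf{Core}(F_j,y_j,h_j),\qquad F_{j+1}(x)=F_j(x)+\frac1{2h_j}\|x-y_{j+1}\|^2 .$$

All $F_j$ are 1-smooth. The trial accepts $y_S$ if no call aborts and the estimate $\mathsf{Est}(y_S,1/4)$ of $\nabla F(y_S)$ has norm at most $3/4$. We run up to $\Lambda$ independent trials. The query bound follows from the abort rules.

**Accuracy.** The hypotheses of Lemma 6.4 hold for $j=0$. If call $j$ succeeds, then $F_{j+1}(y_{j+1})-\min F_{j+1}\le h_j/\Lambda^2$, so they hold for $j+1$. Thus all calls succeed with probability at least $1-S/\Lambda$.

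Suppose they do, and let $x_j^*$ minimize $F_j$. Since $F_{j+1}$ is $1/h_j$-strongly convex, $\|y_{j+1}-x^*_{j+1}\|=O(h_j/\Lambda)$. Hence $\|\nabla F_j(x_{j+1}^*)\|=O(1/\Lambda)$, and so $\|x_{j+1}^*-x_j^*\|=O(h_j/\Lambda)$ for $j\ge1$.

Summing a geometric series gives $\|y_S-y_{j+1}\|=O(h_j/\Lambda)$. So each regularizer has gradient norm $O(1/\Lambda)$ at $y_S$, as does $F_S$. Therefore $\|\nabla F(y_S)\|=O(S/\Lambda)\le1/2$, and the trial accepts. Conversely, any point accepted without error has gradient norm at most 1.

**Gradients at the queries.** Every error-free trial, successful or not, has $\|\nabla F_j(y_{j+1})\|\le2\gamma$ for each completed call. Monotonicity of $\nabla F_j$ gives

$$\|\nabla F_j(x)-\nabla F_j(y_{j+1})\|\le\|\nabla F_{j+1}(x)-\nabla F_j(y_{j+1})\| .$$

Iterating, $\|\nabla F(x)\|\le\|\nabla F_j(x)\|+4S\gamma$. Since $\gamma=\widetilde O((\kappa/K^2)^{1/3})$, Lemma 5.2(a) completes the proof of (a).

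A query with $\|\nabla F\|\ge\sigma\ge\Lambda\gamma$ must be a scan query, in some call $j$, with $\|\nabla F_j\|\ge\sigma/2$. In each call, the abort rule and Lemma 5.2(b) give $\sum\Gamma^6=\widetilde O(H^2/K^2)$, including the last alarm. Summing Lemma 5.2(c) over the scanned points proves (b). □

*Proof of Theorem 2.* For $\lambda\le1$, let $f_\lambda=f+\frac\lambda2\|\cdot\|^2$. Its minimizer has norm at most 1, so

$$\|x\|\le1+\|\nabla f_\lambda(x)\|/\lambda,\qquad\|\nabla f(x)\|\le2\|\nabla f_\lambda(x)\|+\lambda . \tag{6.6}$$

The function $F(x)=4\lambda^{-2}f_\lambda(\lambda x/4)$ has the gradients of $f_\lambda$ divided by $\lambda$. It meets the smoothness, convexity and variance conditions of Proposition 6.5 for every $\kappa\ge4/\lambda$.

Take $\lambda=\varepsilon/3$, $\kappa=4/\lambda$ and $y_0=0$. Let $K$ be the largest value whose query bound is at most $T$, so that $T=\widetilde\Theta(K^2\kappa^2)$. The choice $K=\Lambda^C$ defines $T_{\min}$. The theorem follows from Proposition 6.5 and (6.6) with $\sigma=s/(3\lambda)$. □

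# 7 Applications to Horizon-Free Methods

For $p\ge8/3$, let $a(p)=\min\{\frac38,\frac{p+1}{3p}\}$. The two expressions agree at $p=8$.

**Theorem 3.** *There is a horizon-free method such that, on every instance and for all $t\ge2$:*

*(a) except with negligible probability, $\|\nabla f(\overline x_t)\|=\widetilde O(t^{-1/2})$ and $\|\nabla f(x_t)\|=\widetilde O(t^{-1/3})$;*

*(b) $\Pr[\|\nabla f(x_t)\|\ge s]=\widetilde O(t^{-3}s^{-8})$ for all $s>0$;*

*(c) $(\mathbb E\|\nabla f(x_t)\|^p)^{1/p}=\widetilde O(t^{-a(p)})$ for each fixed $p\ge8/3$.*

*Proof.* Let $\lambda_i=2^{-i}$. Call $x$ *$i$-good* if $\|\nabla f_{\lambda_i}(x)\|\le\lambda_i$. The origin is 0-good. By (6.6), an $(i-1)$-good point has $\|\nabla f_{\lambda_i}\|\le4\lambda_i$.

The method keeps an incumbent $\overline x$, initially 0, and runs phases $i=i_0,i_0+1,\dots$ for a large constant $i_0$. The routine of phase $i$ uses $\kappa=4/\lambda_i$ and $K=\Lambda^C$. It first estimates $\nabla f_{\lambda_i}(\overline x)$ to within $\lambda_i$.

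- If the estimate has norm at most $5\lambda_i$, it applies Proposition 6.5 to the rescaled $f_{\lambda_i}$, starting from $\overline x$.
- Otherwise it restarts from 0 and applies the proposition to $f_{\lambda_1},\dots,f_{\lambda_i}$ in turn.

The routine is cancelled if it accepts no point or asks for a query of norm above $\kappa^2$. Otherwise its result becomes the incumbent at the end of the phase. Whatever happened earlier, the new incumbent is $i$-good except with negligible probability. So after the first phase, restarts have negligible probability.

The routine makes at most $T_i=4^ii^{O(1)}$ queries. The phase lasts $2T_i$ queries, and the routine starts after a uniformly random delay in $\{0,\dots,T_i-1\}$. All other queries are made at the incumbent.

A time $t$ in phase $i>i_0$ satisfies $t=\widetilde\Theta(4^i)$. Claim (a) follows from Proposition 6.5(a) and (6.6).

Each query of the routine lands at time $t$ with probability at most $1/T_i$. So Proposition 6.5(b) gives (b) for $s$ above some threshold $\widetilde O(t^{-3/8})$, and below that threshold (b) is trivial. Negligible terms are absorbed because all gradient norms are at most $\mathrm{poly}(t)$. Integrating this tail up to $\widetilde O(t^{-1/3})$ gives (c). The first phase affects only constants. □

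**Corollary 7.1.** *Suppose a horizon-free method has $\|\nabla f(\overline x_T)\|\le\varepsilon_T$ with probability at least $1/2$ on every instance, where $T^{-1/2}\le\varepsilon_T=\widetilde O(T^{-1/2})$. Let $s$ lie between $(\varepsilon_T/T)^{1/4}=\widetilde O(T^{-3/8})$ and $T^{-1/3}/300$. Then for some instance and some $t=\widetilde\Theta(T)$,*

$$\Pr[\|\nabla f(x_t)\|\ge s]=\Omega(T^{-3}s^{-8}).$$

*Proof.* Apply Theorem 1 and average over the times in $(\varepsilon_T^{-2}/1000,\,T]$. □

So the tail in Theorem 3 is optimal among methods with the output rate of SGD3. The moment exponents are optimal among all methods.

**Theorem 4.** *Fix $8/3\le p<\infty$ and a horizon-free method. Let $r_t$ be the supremum of $(\mathbb E\|\nabla f(x_t)\|^p)^{1/p}$ over all instances. Then $\sum_tr_t^{1/a(p)}=\infty$. In particular, if all $r_t$ are finite, then $r_t\ge(t\log^2t)^{-a(p)}$ for infinitely many $t$.*

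# Appendix

## A Other Related Work

**Horizon-free methods.** Kornowski and Shamir [9] and Li, Chen and Wang [10] prove logarithmic penalties in objective value for step-size schedules that do not know the horizon. Vernimmen and Glineur [16] limit anytime gradient-norm acceleration for nonadaptive linear-span methods with exact gradients. Last-iterate bounds for particular stochastic schemes on monotone or nonexpansive problems appear in [8, 15]. Our lower bounds are polynomial and cover all adaptive randomized methods.

**Borrowed techniques in the lower bounds.** Maxima of shifted linear functions are due to Nemirovski [12], and smoothed versions appear in [7]. Random hidden directions are standard; see [17]. Bernoulli masking of gradients follows Arjevani et al. [3]. The chain in Appendix B.1 has the same $2/3$-power length as the ball-oracle lower bound of [4].

**Borrowed techniques in the upper bound.** The outermost loop is the recursive regularization of [1]. $\mathsf{Core}$ is an inexact proximal point method [14], and an epoch couples gradient and mirror steps in the spirit of [2]. Inequality (6.2) is the Rademacher–Menshov argument. Inequality (5.1) is a discrete form of Brezis's estimate for gradient flows. Comparison with restarted exact iterations, as in Lemma 5.1, is also used in [15].

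## B Proof of Theorem 4

Suppose the series converges. The oracles below mask gradients with a probability that depends on the query, which Section 3 allows.

Both families of instances are strongly convex, with a modulus independent of $d$. Since $r_t<\infty$, Markov's inequality confines any fixed number of queries to a ball of dimension-free radius, with probability as close to 1 as we wish. Fact 2.2 then makes their inner products with hidden directions as small as we wish, by taking $d$ large. We apply this to the first query with a large inner product, up to which the real and simulated runs agree.

### B.1 The Case $8/3\le p\le8$

Let $J$ be even, $m=J^4$ and $\mu=J^{-6}$. Draw random orthonormal $v_1,\dots,v_m$. Put $u_i(x)=\langle v_i,x\rangle-i$ and $\mathcal W=\{w\in[0,J]^m:\sum_iw_i=J^2\}$. Define

$$\phi(x)=\max_{w\in\mathcal W}\{\langle w,u(x)\rangle-\tfrac12\|w\|^2\}+\tfrac\mu2\|x\|^2 .$$

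The maximizer $w$ is the projection of $u(x)$ onto $\mathcal W$. It has the form $w_i=\min\{J,(u_i-\vartheta)_+\}$ and satisfies $1\le\|w\|\le J^{3/2}$. The gradient is $\nabla\phi(x)=\sum_iw_iv_i+\mu x$.

Direct substitution shows that the minimizer is $x^*=-\mu^{-1}\sum_iw_i^*v_i$, where

$$w_i^*=J^{-2}+\tfrac\mu{1+\mu}\big(\tfrac{m+1}2-i\big)\in\big[\tfrac12J^{-2},\tfrac32J^{-2}\big].$$

Hence $\mu\|x^*\|\le3/2$, and strong convexity gives $\|w\|\le2\|\nabla\phi(x)\|+3/2$.

The instance is $f(x)=2\delta^2\phi(x/(2\delta))$ with $\delta=J^{-6}/3$. Its gradients are $\delta$ times those of $\phi$, and we work in the coordinates of $\phi$. The oracle multiplies $\sum_iw_iv_i$ by $\mathbb I[\zeta\le q]/q$, where $\zeta$ is uniform in $[0,1]$ and $q=\delta^2\|w\|^2$. This gives variance at most 1 for $f$.

Suppose $v_1,\dots,v_k$ are revealed. Call a query $x$ *clean* if $\sum_{i>k}\langle v_i,x\rangle^2\le1/4$. Let $\overline u$ be $u(x)$ with the hidden inner products set to zero. Let $A$ be twice the norm of the projection of $\overline u$. For a clean query, nonexpansiveness gives $\|w\|\le A\le4\|w\|$.

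**A query reaches few new directions.** Let $w'$ be the projection of any vector within $1/2$ of $\overline u$. Then $\|w'\|\le A$. If $w'_{k+j}>0$, then $w'_{k+j-l}\ge\min\{l-1,J\}$ for $1\le l<j$. The sum constraint forces $j-2\le2J$, so these entries are at least $(l-1)/2$. Hence $A^2\ge(j-2)^3/12$, and $j\le5A^{2/3}$.

We simulate the oracle as follows. If $\zeta>\delta^2A^2$, answer $\mu x$. Otherwise reveal the next $\lfloor5A^{2/3}\rfloor$ directions, or all that remain, and answer with the remaining inner products set to zero.

For a clean query this is the real answer. In the first case $\zeta>q$. In the second, both projections are supported on the revealed coordinates, where their inputs agree.

**Progress is bounded.** A clean query with $k\le m/2$ has

$$\|\nabla\phi(x)\|\ge\mu\|x-x^*\|\ge\mu\sqrt{m/2}\,(J^4-1)/2\ge1/4 .$$

So $A\le32\min\{J^{3/2},\|\nabla\phi(x)\|\}$. The expected increase of $k$ at this query is at most

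$$5\delta^2A^{8/3}\le O(m)\min\{J^{-9/2},\delta\|\nabla\phi(x)\|\}^{8/3}.$$

Thus the probability that $k$ ever exceeds $m/2$ while the run is clean is $O\big(\sum_t\min\{J^{-9/2},r_t\}^{8/3}\big)$. By dominated convergence, this is below $1/4$ for some fixed $J$.

For each $T$, choose $d$ so that the first $T$ queries are clean with probability at least $3/4$. Then $\|\nabla f(x_T)\|\ge\delta/4$ with probability at least $1/2$. This contradicts $r_T\to0$. □

### B.2 The Case $p\ge8$

Let $\varepsilon$ be small, $v$ a random unit vector, and $b$ uniform in $[\frac14,\frac12]$. Put $Y(x)=(\langle v,x\rangle-b)_+$ and

$$f(x)=-\varepsilon\langle v,x\rangle+\tfrac14Y(x)^2+\tfrac\varepsilon2\|x\|^2 .$$

This function is 1-smooth, and its minimizer has norm at most 1. The derivative along $v$ shows two things:

- $\|\nabla f(x)\|\ge\varepsilon/2$ unless $0<Y(x)<3\varepsilon$;
- $\|\nabla f(x)\|\ge Y(x)/4$ when $Y(x)\ge4\varepsilon$.

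The oracle keeps the gradient of the first term with probability $2\varepsilon^2$. Independently, it keeps that of the second term with probability $\min\{1,Y^2\}$. It divides each kept term by its probability. The variance is at most 1.

Let $\tau$ be the first time the second term is kept. Up to and including query $\tau$, the run agrees with a reference run that omits this term and is independent of $b$.

Let $t_0=\varepsilon^{-2}/100$. Until one of the two terms is kept, $v$ is hidden. So for large $d$ we have $\Pr[\tau\le t_0]\le0.1$.

For $t>t_0$, put $\eta_t=4\max\{\varepsilon,r_t^{p/(p+1)}\}$. In the reference run, $0<Y(x_t)\le\eta_t$ has probability at most $4\eta_t$. Splitting at $\eta_t$,

$$\Pr[\tau=t]\le\mathbb E\big[Y(x_t)^2\,\mathbb I[\tau\ge t]\big]\le4\eta_t^3+\eta_t^{2-p}(4r_t)^p=O\big(\varepsilon^3+r_t^{3p/(p+1)}\big).$$

Take $T=\lfloor c\,\varepsilon^{-3}\rfloor$ for a small constant $c$. Since the series converges, $\Pr[\tau\le T]\le0.2$ for all small $\varepsilon$.

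For each $t\le T$ we then have $\|\nabla f(x_t)\|\ge\varepsilon/2$ with probability at least $0.8-12\varepsilon$. So $r_t=\Omega(\varepsilon)$, and $\sum_{T/2<t\le T}r_t^3=\Omega(1)$ as $\varepsilon\to0$. This contradicts convergence, because $3p/(p+1)<3$. □
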